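# CoCoA after One Shuffle: Exact Rates for Local Computation on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoCoA trains a linear model on $n$ data columns split over $K$ machines. It is designed so that local computation saves communication, but its known guarantees are no better than those of batch gradient methods. We prove the missing saving when the columns are assigned to machines at random, once, before the first round. The algorithm is unchanged and the data are arbitrary. For $L$-Lipschitz losses with $L_2$ regularization parameter $\tau$, let $\Lambda=L^2/(\tau n)$. After $T$ rounds of exact local solves, the worst-case expected error in the objective that CoCoA optimizes is $\Theta(\Lambda K/T)$, a factor $n/K$ below the previous bound. The worst-case expected duality gap follows a different law: it is $\Theta(\Lambda\sqrt{K/T})$ for $K\le T\le n$, because the iterates overfit the partition. The upper bounds extend to local coordinate descent, and those for the objective cover the lasso and the rest of the CoCoA problem class. With momentum, one expected local pass per round gives a round complexity that is optimal among zero-respecting methods up to a factor $\log K$.

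## 1. Introduction

When a dataset is spread over many machines, a round of communication costs far more than a local step. Methods for this setting therefore try to do as much useful work as possible between rounds. CoCoA (Jaggi et al., 2014; Ma et al., 2015; Smith et al., 2018) is a standard method of this kind for linear models. Each machine improves its own block of variables on a local subproblem, and the machines then add up one vector each. Smith et al. (2018) report speedups of up to $50\times$ over competing methods, and observe that extra local steps keep reducing the number of rounds.

The theory does not account for this. The published bounds have the order of a batch gradient method even when the subproblems are solved exactly. Takáč et al. (2015) showed that their bounds for mini-batch dual coordinate ascent dominate those for CoCoA, although CoCoA was faster in their experiments with large batches. A better analysis for all partitions cannot close the gap, since a partition that sorts the data by label attains the published rate (Remark 1).

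In this work we assume only that each column was sent to a random machine before the run. The difficulty is that the partition is drawn once. After the first round every iterate depends on it, so arguments based on fresh samples do not apply. Randomness also does not improve the spectral parameters of the existing analysis. If all columns are equal, those parameters take their worst values on every balanced partition.

Our analysis has two steps. First, we charge the whole run to one quantity, which measures how unevenly the *optimal solution* is spread over the machines. The optimal solution does not depend on the partition, so this quantity is small on average. Second, we treat the duality gap as a generalization error, in which each machine fits its own columns and the shared model is tested on all of them. Here the dependence on the partition has a real cost, and we determine its order.

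### 1.1 Contributions

**Local computation saves rounds on every dataset.** We give rates for the optimized objective that do not involve the spectral norm of the data. They hold for exact local solvers, for $H$ expected steps of local coordinate descent, and for any solver of relative accuracy $\Theta$ (Theorems 3 and 4).

**Exact rates for the duality gap.** We determine the worst-case expected gap under exact local solves up to absolute constants, jointly in $n$, $K$ and $T$ (Corollary 9 and Table 1). The quantity $\Lambda$ is the order of the statistical error of the regularized objective (Sridharan et al., 2008). CoCoA reaches this accuracy in $\Theta(K)$ rounds, where the previous bound gives $O(n)$.

| Target gap $\epsilon$ | Worst partition | Random partition |
|---|---|---|
| $\Lambda\le\epsilon\le K\Lambda$ | $n\Lambda/\epsilon$ | $K\Lambda/\epsilon$ |
| $\Lambda\sqrt{K/n}\le\epsilon\le\Lambda$ | $n\Lambda/\epsilon$ | $K(\Lambda/\epsilon)^2$ |
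| $\epsilon\le\Lambda\sqrt{K/n}$ | $n\Lambda/\epsilon$ | $\sqrt{nK}\,\Lambda/\epsilon$ |

*Table 1: Order of the worst-case number of rounds with exact local solves. The upper bound in the middle column is due to Smith et al. (2018).*

**Overfitting to the partition.** The quadratic regime in Table 1 is a property of the method. On a least absolute deviation problem, we show that the trained model encodes which machine held each point, and loses accuracy as a result (Theorem 8).

**Separation and optimality.** One CoCoA round can outperform $\Omega((n/K)^{1/3})$ rounds of every zero-respecting batch or mini-batch method. A momentum variant with one expected local pass per round is nearly optimal among zero-respecting methods with unlimited local work (Theorems 5 and 10).

## 2. Background and Setup

### 2.1 Primal-Dual Setting

Let $A\in\mathbb R^{m\times n}$ have nonzero columns $x_1,\dots,x_n$. Following Smith et al. (2018), we consider the dual pair of minimization problems

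$$\mathcal O_A(\alpha)=f(A\alpha)+g(\alpha),\qquad g(\alpha)=\sum_i g_i(\alpha_i),\tag{A}$$

$$\mathcal O_B(w)=f^*(w)+\sum_i\ell_i(x_i^\top w),\qquad \ell_i(s):=g_i^*(-s).\tag{B}$$

CoCoA always runs on (A). For the lasso, (A) is the training problem and the columns are features. For the support vector machine, (B) is the training problem and the columns are training points.

With $w(\alpha):=\nabla f(A\alpha)$, the duality gap is

$$G(\alpha):=\mathcal O_A(\alpha)+\mathcal O_B(w(\alpha))=\sum_i\big[g_i(\alpha_i)+\ell_i(x_i^\top w(\alpha))+\alpha_ix_i^\top w(\alpha)\big].\tag{1}$$

It is the sum of the suboptimalities of $\alpha$ in (A) and of $w(\alpha)$ in (B).

### 2.2 Assumptions and Problem Classes

The function $f$ is convex and $(1/\tau)$-smooth. Each $g_i$ is closed and convex, with $g_i(0)$ finite. We assume that (A) and the local subproblems below have minimizers. Fix a minimizer $\alpha^\star$ of (A), chosen independently of the partition, and write

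$$\epsilon(\alpha):=\mathcal O_A(\alpha)-\mathcal O_A(\alpha^\star),\qquad \epsilon_0:=\epsilon(0),\qquad w^\star:=w(\alpha^\star),\qquad R^2:=\sum_i\|x_i\|^2(\alpha_i^\star)^2 .$$

We call $f$ *quadratic* if $f(v)=\|v-b\|^2/(2\tau)$ for some vector $b$.

**Definition 1 (Lipschitz class).** A problem is in the *Lipschitz class* if $f$ is quadratic, $\|x_i\|\le1$, and $\operatorname{dom}g_i\subseteq[-L/n,L/n]$ for all $i$. For this class we set $\Lambda:=L^2/(\tau n)$, so that $R^2/\tau\le\Lambda$.

When $b=0$, problem (B) is then $\frac\tau2\|w\|^2$ plus an average of $n$ losses that are $L$-Lipschitz. For balanced partitions, Theorem 2 of Smith et al. (2018) bounds the gap by $O(L^2/(\tau T))=O(n\Lambda/T)$ after a logarithmic number of initial rounds.

### 2.3 Data Partitioning

Let $2\le K\le n$. Column $i$ is stored on machine $k(i)$, where $k(1),\dots,k(n)$ are independent and uniform on $\{1,\dots,K\}$. Columns are never moved or copied afterwards. Machine $k$ holds the set $\mathcal P_k$, of size $n_k$, and $d_{[k]}$ denotes the vector $d$ with its entries outside $\mathcal P_k$ set to zero. Unless stated otherwise, expectations are over both the partition and the local solvers.

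We use three seminorms on $\mathbb R^n$:

$$\|d\|_D^2:=\frac K\tau\sum_k\|Ad_{[k]}\|^2,\qquad \|d\|_X^2:=\frac K\tau\sum_i\|x_i\|^2d_i^2,$$

$$\|d\|_M^2:=\|d\|_D^2-\frac1\tau\|Ad\|^2=\frac1{K\tau}\sum_k\|KAd_{[k]}-Ad\|^2 .$$

The last one measures how unevenly the machines contribute to $Ad$.

## 3. The Method

### 3.1 Subproblems and Local Solvers

At the current point $\alpha$, define

$$\mathcal G(\beta;\alpha):=f(A\alpha)+w(\alpha)^\top A(\beta-\alpha)+\tfrac12\|\beta-\alpha\|_D^2+g(\beta).$$

This is a sum of $K$ functions, one for each block of $\beta$. They are the subproblems of Smith et al. (2018) with the default parameters $\gamma=1$ and $\sigma'=K$.

> **Algorithm 1 (CoCoA).** Start from $\alpha^{(0)}=0$. For $t=0,1,\dots$:
> 1. Each machine runs a local solver on its part of $\mathcal G(\,\cdot\,;\alpha^{(t)})$, starting from its block of $\alpha^{(t)}$. The results form $\alpha^{(t+1)}$.
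> 2. The machines sum the vectors $A\alpha^{(t+1)}_{[k]}$ to obtain $A\alpha^{(t+1)}$.

We consider three local solvers.

**Coordinate descent with budget $H$.** Let $\nu:=n/(KH)$. Machine $k$ draws a number of steps from the geometric distribution on $\{0,1,\dots\}$ with mean $n_k/\nu$, which is $H$ for a block of average size. Each step minimizes the subproblem over one coordinate drawn uniformly from $\mathcal P_k$. Apart from the random step count, this is the solver in the experiments of Smith et al. (2018). The choice $H=n/K$, or $\nu=1$, gives one expected pass per round.

**Exact solver.** The machine returns any minimizer. We denote this case by $H=\infty$ and $\nu=0$.

**$\Theta$-approximate solver.** Given the partition and the past, the expected suboptimality on each subproblem is at most $\Theta<1$ times its initial value. This is Assumption 1 of Smith et al. (2018).

### 3.2 A Momentum Variant

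> **Algorithm 2.** Start from $\alpha^{(0)}=z^{(0)}=0$. For $t=0,1,\dots$, with $\theta_t=2/(t+2+2\nu)$ and $\sigma_t=(1+\nu)\theta_t$:
> 1. Set $p^{(t)}=(1-\theta_t)\alpha^{(t)}+\theta_tz^{(t)}$.
> 2. Obtain $z^{(t+1)}$ by running the local solver with budget $H\le\infty$, started at $z^{(t)}$, on
> $$h_t(\beta)=w(p^{(t)})^\top A\beta+\tfrac{\sigma_t}2\|\beta-z^{(t)}\|_D^2+g(\beta).$$
> 3. Set $\alpha^{(t+1)}=p^{(t)}+\sigma_t(z^{(t+1)}-z^{(t)})$.

Only $Az^{(t+1)}$ has to be aggregated, so a round again costs one vector per machine.

## 4. Convergence Analysis

Proofs for this section are in Appendices A and B.

### 4.1 Proof Strategy: Paying for the Partition Once

Our first lemma shows that the subproblem is a proximal step in the seminorm $D$, or in $M$ when $f$ is quadratic. These seminorms can be large in some directions, but they are small on average in any fixed direction.

**Lemma 1.** *For all $\alpha$ and all $\beta\in\operatorname{dom}g$,*

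$$\mathcal O_A(\beta)\le\mathcal G(\beta;\alpha)\le\mathcal O_A(\beta)+\tfrac12\|\beta-\alpha\|_D^2 .$$

*If $f$ is quadratic, then $\mathcal G(\beta;\alpha)=\mathcal O_A(\beta)+\frac12\|\beta-\alpha\|_M^2$. For every $f$,*

$$\mathbb E\|\alpha^\star\|_M^2=(K-1)R^2/\tau .$$

To use this, we need distances to $\alpha^\star$ to telescope, so that only the initial distance remains. The next lemma shows that they do so even for coordinate descent that stops far from the subproblem's minimizer.

**Lemma 2.** *Fix the partition, points $\alpha,u\in\operatorname{dom}g$, and $\sigma>0$. Let $h(\beta)$ be $\frac\sigma2\|\beta-\alpha\|_D^2+g(\beta)$ plus an affine function. Let $\alpha^+$ be the output of the local solvers with budget $H\le\infty$, run on $h$ from $\alpha$. Then*

$$(1+\nu)\,\mathbb E[h(\alpha^+)-h(\alpha)]\le h(u)-h(\alpha)-\frac\sigma2\mathbb E\|\alpha^+-u\|_D^2+\frac{\nu\sigma}2\Big(\|\alpha-u\|_X^2-\mathbb E\|\alpha^+-u\|_X^2\Big).$$

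### 4.2 Rates for the Objective

The following results hold for all closed convex $g_i$, without bounded support or strong convexity. Define

$$Q_H:=\nu\epsilon_0+\Big(K-1+\frac nH\Big)\frac{R^2}{2\tau},\qquad C_H:=Q_H+\frac{\|A\alpha^\star\|^2}{2\tau}.$$

**Theorem 3.** *Algorithm 1 with budget $H\le\infty$ satisfies, for all $T\ge1$,*

$$\mathbb E\,\epsilon(\alpha^{(T)})\le\frac{C_H}{T+\nu}.$$

*If $f$ is quadratic, $C_H$ can be replaced by $Q_H$. Exact solves then give $\mathbb E\,\epsilon(\alpha^{(T)})\le(K-1)R^2/(2\tau T)$.*

For quadratic $f$, the resulting bound on the number of rounds falls like $1/H$ until $H\approx n/K$, however correlated the columns are. A rate free of the spectral norm also holds when nothing is known about the solver beyond its relative accuracy.

**Theorem 4.** *Algorithm 1 with any $\Theta$-approximate solver satisfies*

$$\mathbb E\,\epsilon(\alpha^{(T)})\le\frac{C_\infty+2\epsilon_0}{(T+1)^{1-\Theta}} .$$

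In particular, $\Theta\le1/\log(T+1)$ is enough for an $O(1/T)$ bound. Momentum improves the exponent without asking for more accurate local solves.

**Theorem 5.** *Algorithm 2 with budget $H\le\infty$ satisfies, for all $T\ge1$,*

$$\mathbb E\,\epsilon(\alpha^{(T)})\le\frac{4(1+\nu)\,C_H}{(T+1+2\nu)^2}.$$

### 4.3 Rates for the Duality Gap

The gap compares $\alpha$ with the best response to $w(\alpha)$. That response depends on the partition, so the expectation in Lemma 1 does not apply to it.

We work instead with the *local models*

$$w_k^{(t)}:=w(\alpha^{(t-1)})+\frac K\tau A\big(\alpha^{(t)}-\alpha^{(t-1)}\big)_{[k]}.\tag{2}$$

For $i\in\mathcal P_k$, the $i$th partial derivative at $\alpha^{(t)}$ of the smooth part of $\mathcal G(\,\cdot\,;\alpha^{(t-1)})$ is $x_i^\top w_k^{(t)}$. For quadratic $f$, the local models average to $w(\alpha^{(t)})$. The next lemma bounds the loss from replacing each local model by this average.

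**Lemma 6.** *Suppose that $\|x_i\|\le1$ and each $\ell_i$ is convex and $B$-Lipschitz. Let $w,u_1,\dots,u_K$ be random vectors with $\sum_ku_k=0$, which may depend on the partition in any way. Then*

$$\mathbb E\sum_i\big[\ell_i(x_i^\top w)-\ell_i(x_i^\top(w+u_{k(i)}))\big]\le2B\sqrt n\,\Big[\big(\mathbb E\|w-w^\star\|^2\big)^{1/2}+\Big(\mathbb E\sum_k\|u_k\|^2\Big)^{1/2}\Big].$$

**Theorem 7.** *Run Algorithm 1 with budget $H\le\infty$ on a problem in the Lipschitz class. Let $T\ge1+\nu$ be even, and set*

$$\bar\alpha:=\frac2T\sum_{t=T/2+1}^T\alpha^{(t)},\qquad \mathcal E:=\frac{\nu\epsilon_0+(K+n/H)\Lambda}T .$$

*Then*

$$\mathbb E\,G(\bar\alpha)\le18\,\mathcal E+4\sqrt{\Lambda\mathcal E}\,\min\Big\{1,\sqrt{(1+\nu)n/T}\Big\}.$$

## 5. Lower Bounds

Proofs for this section are in Appendix C.

### 5.1 CoCoA Overfits Its Partition

**Theorem 8.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $n\ge CK\log K$ and $L,\tau>0$, and let $T\ge2$ be even. There is an $L_2$-regularized least absolute deviation problem in the Lipschitz class on which Algorithm 1 with exact solves satisfies*

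$$\mathbb E\,\epsilon(\hat\alpha)\ge c\,\Lambda\frac KT$$

*for every convex combination $\hat\alpha$ of $\alpha^{(T/2+1)},\dots,\alpha^{(T)}$. If $T\ge2K$, then also*

$$\mathbb E\big[\mathcal O_B(w(\hat\alpha))-\mathcal O_B(w^\star)\big]\ge c\,\Lambda\sqrt{\frac KT}\,\min\Big\{1,\sqrt{\frac nT}\Big\}.$$

In the construction, random imbalances between two labels keep the local models apart in one shared coordinate for all $T$ rounds. Each remaining point has a private coordinate, which it uses to cancel the offset of its own machine. The offsets are averaged in the shared model, but the private corrections stay and become errors. The second bound concerns the trained model itself, so a sharper certificate would not remove it.

Theorems 3, 7 and 8 together give our main result. For $T<2K$, the term $K/T$ dominates up to a constant, so the first bound of Theorem 8 suffices.

**Corollary 9.** *For $K\ge2$, $n\ge CK\log K$ and even $T\ge2$, Algorithm 1 with exact solves satisfies*

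$$\sup\mathbb E\,\epsilon(\bar\alpha)\asymp\frac{L^2}{\tau n}\cdot\frac KT,\qquad \sup\mathbb E\,G(\bar\alpha)\asymp\frac{L^2}{\tau n}\bigg(\frac KT+\sqrt{\frac KT}\,\min\Big\{1,\sqrt{\frac nT}\Big\}\bigg),$$

*where the suprema are over the Lipschitz class in all dimensions $m$, and $\asymp$ hides absolute constants.*

**Remark 1.** Some assumption on the partition is necessary. If $K$ is even and divides $n$, a balanced partition that sorts a variant of the same construction by label gives $\epsilon(\hat\alpha)\ge L^2/(24\tau T)$.

### 5.2 Comparison with Other Methods

We use a standard restriction on algorithms, stated here for $g=0$. All columns start *inactive*, and the output must be supported on active columns.

A *zero-respecting* method may activate column $i$ when $x_i$ shares a nonzero coordinate with some $\nabla f(v)$. Here $v$ lies in the span of the columns that were active at the start of the round and those that machine $k(i)$ has activated since. Local work is otherwise unlimited.

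A *zero-respecting batch* method may use only the columns that were active at the start of the round. This covers gradient descent, its accelerated and quasi-Newton variants, and mini-batch coordinate descent.

**Theorem 10.** *For every $T\ge1$ there are least squares problems with $\tau=1$ and $\|x_i\|\le1$ that have the following properties.*

*(a) Let $T+1$ divide $n$. On the first problem, every zero-respecting batch method has error at least $1/(2T+2)$ after $T$ rounds. One round of Algorithm 1 with exact solves has expected error at most $K(T+1)^2/n$.*

*(b) On the second problem, $C_{n/K}\le2KR^2$, and every zero-respecting method has expected error $\Omega\big(KR^2/(T\log K)^2\big)$ after $T$ rounds.*

By (a), one CoCoA round beats $T$ batch rounds whenever $2K(T+1)^3<n$. By (b), no amount of local work in this class improves the worst-case round count of Theorem 5 at $H=n/K$ by more than $O(\log K)$.

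## 6. Applications

We follow the three cases of Smith et al. (2018), with $\|x_i\|\le1$.

**Case I: smooth loss, strongly convex regularizer.** Let $f$ be quadratic and let each $g_i$ be $n\mu$-strongly convex. In this normalization the earlier bound is $O(1+1/(\mu\tau))$ rounds per halving of the error. Since $R^2\le2\epsilon_0/(n\mu)$, Theorem 3 shows that exact solves halve the initial error in $\lceil2K/(n\mu\tau)\rceil$ rounds. The proof allows any starting point independent of the partition, with $\alpha^\star-\alpha^{(0)}$ in place of $\alpha^\star$. One new shuffle per halving therefore gives a linear rate with this constant.

**Case II: lasso.** For $\frac12\|A\alpha-b\|^2+\lambda\|\alpha\|_1$, with features split at random and one expected pass per round, Theorem 3 gives

$$\mathbb E\,\epsilon(\alpha^{(T)})\le\frac{\frac12\|b\|^2+K\|\alpha^\star\|_2^2}{T+1}.$$

The number of features does not appear. The corresponding bound for proximal gradient descent is $\|A\|^2\|\alpha^\star\|_2^2/(2T)$, and $\|A\|^2$ can be as large as $n$. Here the training objective is (A), so it is not affected by the slower rate of Theorem 8.

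**Case III: support vector machines.** For the hinge loss with regularization parameter $\lambda$, we have $L=1$, $\tau=\lambda$ and $\epsilon_0\le1$. With one expected pass per round, Theorem 7 applies with

$$\Lambda=\frac1{\lambda n},\qquad \mathcal E\le\frac1T\Big(1+\frac{2K}{\lambda n}\Big).$$

The earlier bound is governed by $1/\lambda$. For the parameters of the four SVM experiments of Smith et al. (2018), $1/\lambda$ ranges from $10^4$ to $10^6$, while $K/(\lambda n)$ ranges from $0.02$ to $4.6$.

## 7. Related Work

**Analyses of CoCoA.** Jaggi et al. (2014), Ma et al. (2015) and Smith et al. (2018) treat arbitrary partitions. Yang et al. (2013) obtain a benefit from local steps when the data on different machines are orthogonal. Mendler-Dünner and Lucchi (2020) obtain gains by drawing a new partition in every iteration. Wu and Wang (2025) relate CoCoA to proximal ADMM. Ma et al. (2017) accelerate CoCoA under an additive accuracy condition on the local solver, using the block seminorm that we call $D$. For $\nu=0$, Algorithm 2 is essentially their method.

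**Other methods for randomly split data.** DANE (Shamir et al., 2014) and DiSCO (Zhang and Xiao, 2015) use the similarity of local Hessians, for quadratic or self-concordant objectives. Distributed SVRG uses additional sampled data (Lee et al., 2015) or least squares structure (Shamir, 2016).

Jin et al. (2025) show that $\tilde O(s)$ reused samples and $\tilde O(1+\sqrt{\kappa/s})$ full gradients suffice for smooth finite sums with condition number $\kappa$. Taking one machine's share as the sample, and smoothing where needed, gives a different route to accelerated rates with an $n/K$ gain. That route has polylogarithmic overhead and needs high-accuracy inner solves, both of which Theorem 5 avoids. It controls (B) directly, so it is not subject to Theorem 8. None of these results gives a rate for CoCoA.

**Techniques.** Measuring heterogeneity only at the optimum is common in analyses of local SGD (Khaled et al., 2020). The expectation in Lemma 1 is the second-moment computation used for fresh mini-batches (Takáč et al., 2015). Lemma 2 combines the coordinate descent potential of Nesterov (2012) and Lu and Xiao (2015) with the geometric loop length of Lei and Jordan (2017). Random communication times also appear in ProxSkip (Mishchenko et al., 2022).

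Given Lemma 2, the proof of Theorem 5 follows Fercoq and Richtárik (2015). Lemma 6 is a Rademacher bound with a quadratic offset, in the spirit of Liang et al. (2015). The bound on the local gap in Theorem 7 follows Shalev-Shwartz and Zhang (2013). Theorem 10 adapts Nesterov's chain construction, as used by Arjevani and Shamir (2015) and Lee et al. (2015).

## 8. Discussion

One random assignment of the columns gives CoCoA the advantage over batch methods that it was designed to have. On the Lipschitz class, the optimized objective converges $n/K$ times faster than on a worst-case partition. The duality gap gains the same factor down to statistical accuracy. Below that level the model overfits the partition, and the gain falls to $\sqrt{n/K}$.

Our gap bound requires quadratic $f$, and the matching lower bound is proved for exact local solves. We do not claim that the exponent in Theorem 4 is sharp. We also leave open whether Lemma 2 has an analogue for a fixed number of local steps.

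## Appendix A. Proofs for the Objective

Multiplying $f$ and $g$ by $\tau$ leaves the iterates unchanged and multiplies all errors and gaps by $\tau$. We therefore take $\tau=1$ in Appendices A and B.

### A.1 Proof of Lemma 1

Let $d=\beta-\alpha$. By convexity and smoothness,

$$0\le f(A\beta)-f(A\alpha)-w(\alpha)^\top Ad\le\tfrac12\|Ad\|^2\le\tfrac12\|d\|_D^2 .$$

The second inequality is an equality for quadratic $f$. This gives the claims about $\mathcal G$. Next,

$$\|\alpha^\star\|_M^2=\sum_{i,j}\big(K\mathbf 1\{k(i)=k(j)\}-1\big)\,\alpha_i^\star\alpha_j^\star\,x_i^\top x_j .$$

The factor in parentheses has mean $0$ for $i\ne j$ and equals $K-1$ for $i=j$. ∎

### A.2 Proof of Lemma 2

The function $h$ is $\sigma$-strongly convex in $\|\cdot\|_D$. An exact minimizer therefore satisfies $h(\alpha^+)+\frac\sigma2\|\alpha^+-u\|_D^2\le h(u)$, which is the claim for $\nu=0$.

Let $\nu>0$. Both sides of the claim are sums over machines, so fix a machine with $n_k\ge1$ and restrict all vectors and functions to its block. Let $\beta_0=\alpha,\beta_1,\dots$ be the coordinate descent sequence, continued forever. Then $\alpha^+=\beta_N$, where $N$ is independent of the sequence and $\Pr(N=j)=(1-\pi)\pi^j$ with $\pi/(1-\pi)=n_k/\nu$.

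For any sequence $\Psi_j$ that is independent of $N$ and grows at most polynomially, $\mathbb E\Psi_N=(1-\pi)\mathbb E\Psi_0+\pi\mathbb E\Psi_{N+1}$. Equivalently,

$$n_k\,\mathbb E[\Psi_{N+1}-\Psi_N]=\nu\,\mathbb E[\Psi_N-\Psi_0].\tag{3}$$

Write $h=q+g$, where $q$ is quadratic with curvature $c_i=\sigma K\|x_i\|^2$ along coordinate $i$. Suppose that a step on coordinate $i$ takes $\beta$ to $\beta'$. Strong convexity along that coordinate gives

$$\begin{aligned}h(\beta')+\tfrac{c_i}2(\beta_i'-u_i)^2&\le h\big(\beta+(u_i-\beta_i)e_i\big)\\&=h(\beta)+\tfrac{c_i}2(\beta_i-u_i)^2+\nabla_iq(\beta)(u_i-\beta_i)+g_i(u_i)-g_i(\beta_i).\end{aligned}$$

Set $\Psi_j=h(\beta_j)+\frac\sigma2\|\beta_j-u\|_X^2$. Averaging over $i$ yields

$$n_k\,\mathbb E[\Psi_{j+1}-\Psi_j\mid\beta_j]\le\nabla q(\beta_j)^\top(u-\beta_j)+g(u)-g(\beta_j)=h(u)-h(\beta_j)-\tfrac\sigma2\|\beta_j-u\|_D^2 .$$

The values $h(\beta_j)$ decrease and are bounded below, and $\frac\sigma2\|\beta_{j+1}-\beta_j\|_X^2\le h(\beta_j)-h(\beta_{j+1})$. Hence $\Psi_j=O(j)$. Taking $j=N$ and applying (3) gives

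$$\nu\,\mathbb E[\Psi_N-\Psi_0]\le h(u)-\mathbb Eh(\alpha^+)-\tfrac\sigma2\mathbb E\|\alpha^+-u\|_D^2,$$

which rearranges to the claim. ∎

### A.3 Proof of Theorem 3

Let $\|\cdot\|_\circ$ be $\|\cdot\|_M$ if $f$ is quadratic and $\|\cdot\|_D$ otherwise. Put

$$\epsilon_t=\mathbb E\,\epsilon(\alpha^{(t)}),\qquad V_t=\tfrac12\mathbb E\|\alpha^{(t)}-\alpha^\star\|_\circ^2+\tfrac\nu2\mathbb E\|\alpha^{(t)}-\alpha^\star\|_X^2 .$$

Apply Lemma 2 with $h=\mathcal G(\,\cdot\,;\alpha^{(t)})$, $\sigma=1$ and $u=\alpha^\star$. By Lemma 1,

$$h(\alpha^{(t)})=\mathcal O_A(\alpha^{(t)}),\qquad h(\alpha^{(t+1)})\ge\mathcal O_A(\alpha^{(t+1)}),\qquad h(\alpha^\star)\le\mathcal O_A(\alpha^\star)+\tfrac12\|\alpha^{(t)}-\alpha^\star\|_\circ^2 .$$

Since $\|\cdot\|_\circ\le\|\cdot\|_D$, we obtain $(1+\nu)\epsilon_{t+1}+V_{t+1}\le\nu\epsilon_t+V_t$. Summing over rounds,

$$\sum_{t=1}^T\epsilon_t+\nu\epsilon_T+V_T\le\nu\epsilon_0+V_0.\tag{4}$$

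By Lemma 1 and $\nu K=n/H$, the right side is $Q_H$ for quadratic $f$ and $C_H$ otherwise. The solvers never increase $h$, so $\epsilon_t$ is nonincreasing. The left side is therefore at least $(T+\nu)\epsilon_T$. ∎

### A.4 Proof of Theorem 4

The case $\Theta=0$ follows from the case $\Theta>0$ by taking a limit. Condition on the partition and on the run up to $\alpha=\alpha^{(t)}$. Let $p$ minimize $h=\mathcal G(\,\cdot\,;\alpha)$, and define

$$V(\beta)=\tfrac12\|\beta-\alpha^\star\|_D^2,\qquad q=h(p)-\mathcal O_A(\alpha^\star),\qquad \delta=h(\alpha)-h(p),\qquad e=h(\alpha^{(t+1)})-h(p).$$

Then $q,\delta,e\ge0$, and

$$\epsilon(\alpha)=q+\delta,\qquad \epsilon(\alpha^{(t+1)})\le q+e,\qquad \mathbb Ee\le\Theta\delta .$$

Strong convexity of $h$ and Lemma 1 give $V(p)\le V(\alpha)-q$ and $\frac12\|\alpha^{(t+1)}-p\|_D^2\le e$.

Let $s=t+2$ and $\gamma=\Theta/s$. By Young's inequality, $V(\alpha^{(t+1)})\le V(p)/(1-\gamma)+e/\gamma$. Thus

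$$(1-\gamma)\,\mathbb EV(\alpha^{(t+1)})\le V(\alpha)-q+(s-\Theta)\delta .$$

Set $a_t=(t+2)/(1-\Theta)$ and $\Phi_t=V(\alpha^{(t)})+a_t\epsilon(\alpha^{(t)})$. We have $(1-\gamma)a_{t+1}\le a_t+1$ and $s+\Theta a_t=a_t$, so

$$(1-\gamma)\,\mathbb E\Phi_{t+1}\le V(\alpha)-q+(s-\Theta)\delta+(a_t+1)(q+\Theta\delta)=\Phi_t .$$

Bernoulli's inequality gives $1-\Theta/s\ge(1-1/s)^\Theta$. Taking full expectations and multiplying over $s=2,\dots,T+1$ yields $\mathbb E\Phi_T\le(T+1)^\Theta\,\mathbb E\Phi_0$. By Lemma 1, $\mathbb E\Phi_0=C_\infty+2\epsilon_0/(1-\Theta)$. Dividing by $a_T$ completes the proof. ∎

### A.5 Proof of Theorem 5

The update can be written as

$$\alpha^{(t+1)}=(1-\theta_t)\alpha^{(t)}-\nu\theta_tz^{(t)}+\sigma_tz^{(t+1)} .$$

We claim that $\alpha^{(t)}$ is a convex combination of $z^{(0)},\dots,z^{(t)}$ with weight at least $\sigma_t$ on $z^{(t)}$. This holds at $t=0$, where $\sigma_0=1$. It is preserved because $(1-\theta_t)\sigma_t\ge\nu\theta_t$ and $\sigma_t\ge\sigma_{t+1}$.

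Let $\hat g_t\ge g(\alpha^{(t)})$ be the same combination of the values $g(z^{(s)})$, and put

$$\hat\epsilon_t=f(A\alpha^{(t)})+\hat g_t-\mathcal O_A(\alpha^\star)\ge\epsilon(\alpha^{(t)}),\qquad W(z)=\tfrac12\|z-\alpha^\star\|_D^2+\tfrac\nu2\|z-\alpha^\star\|_X^2 .$$

Drop the index $t$ and mark the next round by $+$. We have $\hat g^+=(1-\theta)\hat g+\theta g(z)+\sigma(g(z^+)-g(z))$. Smoothness of $f$ at $Ap$ then gives

$$f(A\alpha^+)+\hat g^+\le f(Ap)+(1-\theta)\hat g+\theta g(z)+\theta(1+\nu)\,[h(z^+)-h(z)].$$

By Lemma 2 with $u=\alpha^\star$, conditionally on the past,

$$(1+\nu)\,\mathbb E[h(z^+)-h(z)]\le w(p)^\top A(\alpha^\star-z)+g(\alpha^\star)-g(z)+\sigma\,[W(z)-\mathbb EW(z^+)].$$

Since $\theta(\alpha^\star-z)=(1-\theta)\alpha+\theta\alpha^\star-p$, convexity gives

$$f(Ap)+\theta\,w(p)^\top A(\alpha^\star-z)\le(1-\theta)f(A\alpha)+\theta f(A\alpha^\star).$$

Combining the three displays,

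$$\frac{\mathbb E\hat\epsilon_{t+1}}{\theta_t^2}+(1+\nu)\,\mathbb EW(z^{(t+1)})\le\frac{1-\theta_t}{\theta_t^2}\,\mathbb E\hat\epsilon_t+(1+\nu)\,\mathbb EW(z^{(t)}).$$

These inequalities chain because $(1-\theta_t)/\theta_t^2\le1/\theta_{t-1}^2$. At $t=0$ the right side is $(1+\nu)(\nu\epsilon_0+\mathbb EW(0))=(1+\nu)C_H$. Finally, $\theta_{T-1}=2/(T+1+2\nu)$. ∎

## Appendix B. Proofs for the Duality Gap

### B.1 Proof of Lemma 6

We use the contraction principle with an offset (Meir and Zhang, 2003). Let $s_i$ be independent uniform signs. If $|\phi_i(\vartheta)-\phi_i(\vartheta')|\le|\psi_i(\vartheta)-\psi_i(\vartheta')|$ for all $i,\vartheta,\vartheta'$, then for any function $c$,

$$\mathbb E\sup_\vartheta\Big[c(\vartheta)+\sum_is_i\phi_i(\vartheta)\Big]\le\mathbb E\sup_\vartheta\Big[c(\vartheta)+\sum_is_i\psi_i(\vartheta)\Big].$$

To check this for one sign, write the left side as $\frac12\sup_{\vartheta,\vartheta'}[c(\vartheta)+c(\vartheta')+\phi(\vartheta)-\phi(\vartheta')]$. Bound the difference by $|\psi(\vartheta)-\psi(\vartheta')|$ and drop the absolute value by symmetry. The general case follows one sign at a time.

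For a deterministic $\vartheta=(w,u_1,\dots,u_K)$ and numbers $a,a'>0$, define

$$\phi_i(\vartheta,k)=\ell_i\big(x_i^\top(w+u_k)\big),\qquad \Omega(\vartheta)=a\|w-w^\star\|^2+a'\sum_k\|u_k\|^2,$$

$$Z(\vartheta)=\sum_i\Big[\frac1K\sum_k\phi_i(\vartheta,k)-\phi_i(\vartheta,k(i))\Big].$$

When $\sum_ku_k=0$, Jensen's inequality bounds the sum in the lemma by $Z(\vartheta)$. For each fixed $\vartheta$, the terms of $Z$ are independent with mean zero. Symmetrization with an independent copy of the partition, followed by contraction, gives

$$\begin{aligned}\mathbb E\sup_\vartheta\,[Z-\Omega]&\le2\,\mathbb E\sup_\vartheta\Big[\sum_is_i\phi_i(\vartheta,k(i))-\tfrac12\Omega\Big]\\&\le2\,\mathbb E\sup_\vartheta\Big[B\sum_is_ix_i^\top(w-w^\star+u_{k(i)})-\tfrac12\Omega\Big]\\&=\frac{B^2}a\,\mathbb E\Big\|\sum_is_ix_i\Big\|^2+\frac{B^2}{a'}\,\mathbb E\sum_k\Big\|\sum_{i\in\mathcal P_k}s_ix_i\Big\|^2\le nB^2\Big(\frac1a+\frac1{a'}\Big).\end{aligned}$$

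Hence every random $\vartheta$ satisfies $\mathbb EZ(\vartheta)\le\mathbb E\Omega(\vartheta)+nB^2(1/a+1/a')$. Optimizing over $a$ and $a'$ proves the lemma. ∎

### B.2 Proof of Theorem 7

Let $B=L/n$. Each $\ell_i$ is $B$-Lipschitz, and $\Lambda=nB^2$. We have $Q_H\le\mathcal ET$ and $(1+\nu)K\Lambda\le\mathcal ET$.

Let $\overline{\mathbb E}$ denote expectation together with the average over $t=T/2+1,\dots,T$. Since $w(\cdot)$ is affine, $G$ is convex, and it suffices to bound $\overline{\mathbb E}\,G(\alpha^{(t)})$.

By Theorem 3, $\epsilon_t\le2\mathcal E$ for $t\ge T/2$. Also $\epsilon(\alpha)\ge\frac12\|w(\alpha)-w^\star\|^2$, because $f$ is $1$-strongly convex. Therefore

$$\overline{\mathbb E}\,[\epsilon_{t-1}-\epsilon_t]\le\frac{4\mathcal E}T,\qquad \overline{\mathbb E}\,\|w(\alpha^{(t)})-w^\star\|^2\le4\mathcal E.\tag{5}$$

Fix $t$, and write $d=\alpha^{(t)}-\alpha^{(t-1)}$ and $w=w(\alpha^{(t)})$. The local models (2) are $w_k=w+u_k$ with $u_k=KAd_{[k]}-Ad$. Thus $\sum_ku_k=0$ and $\sum_k\|u_k\|^2=K\|d\|_M^2$. By (1),

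$$G(\alpha^{(t)})=\Gamma_t-\langle\alpha^{(t)},d\rangle_M+Y_t,$$

where

$$\Gamma_t=\sum_i\big[g_i(\alpha_i^{(t)})+\ell_i(x_i^\top w_{k(i)})+\alpha_i^{(t)}x_i^\top w_{k(i)}\big],\qquad Y_t=\sum_i\big[\ell_i(x_i^\top w)-\ell_i(x_i^\top w_{k(i)})\big].$$

We bound the three terms in turn.

**The local gap $\Gamma_t$.** For exact solves, the optimality conditions give $\Gamma_t=0$.

For coordinate descent, let $\beta$ be a local iterate on machine $k$, with local model $\tilde w$ defined as in (2). Let $\Gamma^i(\beta)$ be the $i$th summand of $\Gamma_t$ evaluated at $\beta$ and $\tilde w$. Choose $r_i\in\partial g_i^*(-x_i^\top\tilde w)$, so that $\ell_i(x_i^\top\tilde w)=-r_ix_i^\top\tilde w-g_i(r_i)$.

For $s\in(0,1]$, moving $\beta_i$ to $\beta_i+s(r_i-\beta_i)$ lowers the subproblem by at least $s\Gamma^i(\beta)-2s^2KB^2$. This uses convexity of $g_i$ and $|r_i-\beta_i|\le2B$. The exact coordinate step does at least as well.

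Average over $i$, apply (3) to the sequence of subproblem values, and sum over machines. By Lemma 1, the expected total decrease of the subproblems is at most $\epsilon_{t-1}-\epsilon_t$. Hence

$$s\,\mathbb E\Gamma_t-2s^2K\Lambda\le\nu(\epsilon_{t-1}-\epsilon_t).$$

Taking $s=(1+\nu)/T$ and using (5) gives $\overline{\mathbb E}\,\Gamma_t\le6\mathcal E$.

**The inner product.** We have $-\langle\alpha^{(t)},d\rangle_M\le\frac12\|\alpha^{(t-1)}\|_M^2-\frac12\|\alpha^{(t)}\|_M^2$, which telescopes. By (4) and Lemma 1, its average is at most

$$\frac1T\,\mathbb E\|\alpha^{(T/2)}\|_M^2\le\frac2T\Big(\mathbb E\|\alpha^{(T/2)}-\alpha^\star\|_M^2+\mathbb E\|\alpha^\star\|_M^2\Big)\le\frac2T\,(2\mathcal ET+\mathcal ET)=6\mathcal E .$$

**The averaging loss $Y_t$.** Lemma 2 with $u=\alpha^{(t-1)}$ gives $\frac12\mathbb E\|d\|_D^2\le(1+\nu)(\epsilon_{t-1}-\epsilon_t)$. By (5),

$$\rho^2:=\overline{\mathbb E}\,\|d\|_M^2\le\frac{8(1+\nu)\mathcal E}T,\qquad\text{and so}\qquad K\Lambda\rho^2\le8\mathcal E^2 .$$

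Lemma 6, applied with a uniformly random $t$, yields

$$\overline{\mathbb E}\,Y_t\le2\sqrt\Lambda\,\big(2\sqrt{\mathcal E}+\sqrt K\rho\big)\le4\sqrt{\Lambda\mathcal E}+6\mathcal E .$$

Lipschitz continuity also gives $Y_t\le B\sum_kn_k\|u_k\|$. Since $\mathbb E\sum_kn_k^2\le2n^2/K$, the Cauchy–Schwarz inequality yields the second bound

$$\overline{\mathbb E}\,Y_t\le\sqrt2\,nB\rho\le4\sqrt{\Lambda\mathcal E}\,\sqrt{(1+\nu)n/T}.$$

Adding the three terms, with the smaller of the two bounds on $Y_t$, proves the theorem. ∎

## Appendix C. Proofs of the Lower Bounds

### C.1 Proof of Theorem 8

**Step 1: the instance.** Let $f(v)=\frac12\|v\|^2$. Let $g_i(a)=-y_ia$ for $|a|\le1$ and $+\infty$ otherwise, so that $\ell_i(s)=|s-y_i|$.

Our columns will have norm at most $\sqrt2$. To pass to the Lipschitz class, let $B=L/n$, divide the columns by $\sqrt2$, replace $f$ by $f/\tau$ and the interval by $[-B,B]$, and multiply the labels by $B/(2\tau)$. This multiplies the iterates by $B$ and all errors by $B^2/(2\tau)=\Lambda/(2n)$.

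Set

$$N=\lfloor n/3\rfloor,\qquad \xi=\tfrac14\sqrt{N/K},\qquad y=\frac{K\xi}{3T}.$$

Let $\eta=\min\{1,\sqrt{T/n}\}$ if $T\ge2K$, and $\eta=0$ otherwise. In both cases $\eta^2n\le T$ and $\eta y\le1$. With orthonormal vectors $e_0$ and $e_i$, the columns are of two kinds.

- There are $2N$ *anchors* $x_i=e_0$. Half have label $y$ and half have label $-y$.
- The remaining *private* columns are $x_i=\eta e_0+e_i$, with label $0$.

Let $\alpha_i^\star=\operatorname{sign}(y_i)$ on anchors and $\alpha_i^\star=0$ on private columns. Then $A\alpha^\star=0$ and $\mathcal O_A(\alpha^\star)=-2Ny=-\mathcal O_B(0)$, so $\alpha^\star$ and $w^\star=0$ are optimal.

Let $S_k(\alpha)$ be the sum of $\alpha_i$ over the anchors on machine $k$. Let $N_k$ be the number of these anchors, and put $\delta_k=S_k(\alpha^\star)$. For all feasible $\alpha$ and all $w$,

$$\epsilon(\alpha)\ge y\sum_{\text{anchors}}|\alpha_i-\alpha_i^\star|\ge y\sum_k|S_k(\alpha)-\delta_k|,\qquad \mathcal O_B(w)-\mathcal O_B(0)\ge\sum_{\text{private}}|x_i^\top w|.\tag{6}$$

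**Step 2: a typical partition.** Let $E$ be the event that every machine has at least $N/K$ anchors, and between $n/(6K)$ and $n/K$ private columns. By Chernoff's bound, $\Pr(E^c)$ is smaller than any prescribed constant once $C$ is large enough.

Group the machines into $\lfloor K/2\rfloor$ disjoint ordered pairs. Call a pair $(k,k')$ *split* if $\delta_k\ge2\xi$ and $\delta_{k'}\le-2\xi$.

The sum $\delta_k+\delta_{k'}$ has mean zero and variance at most $4N/K$. So with probability at least $1/2$, we have $|\delta_k+\delta_{k'}|\le4\sqrt{N/K}$ and the pair holds at least $2N/K$ anchors. Both events depend only on the set of anchors held by the pair.

Given this set, $\delta_k-\delta_{k'}$ is a sum of at least $2N/K$ independent signs. By the central limit theorem, for large $C$ it exceeds $5\sqrt{N/K}$ with probability at least an absolute constant $p_0>0$. The pair is then split. Choosing $C$ so that $\Pr(E^c)\le p_0/4$, we obtain for each pair

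$$\Pr(E\text{ holds and the pair is split})\ge p_0/4.\tag{7}$$

**Step 3: the trajectory.** Assume $E$. Every machine then has $N_k\ge\xi$ anchors and at most $n/K$ private columns, and this step uses nothing else about the partition.

Let $\omega_k^t$ be the $e_0$ coordinate of the local model $w_k^{(t)}$. We prove by induction that for $1\le t\le T$ and every machine $k$:

1. $|\omega_k^t|\le y$ and $|S_k(\alpha^{(t)})|\le\xi$.
2. Each private $i\in\mathcal P_k$ has $\alpha_i^{(t)}=(1-\frac1K)\alpha_i^{(t-1)}-\frac\eta K\omega_k^t$, and hence $|\alpha_i^{(t)}|\le\eta y$.
3. If $|\delta_k|\ge2\xi$, then $\omega_k^t=y\operatorname{sign}(\delta_k)$.

The subproblem is strictly convex in $A\alpha_{[k]}$. All its minimizers therefore share the same local model, private weights and anchor sum, and it suffices to exhibit one minimizer with these properties. The optimality conditions are

$$\alpha_i^{(t)}\in\operatorname{Sign}\big(y_i-x_i^\top w_k^{(t)}\big)\quad\text{for }i\in\mathcal P_k,\qquad\text{where }\operatorname{Sign}(0)=[-1,1].$$

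Let $\zeta_k^t$ be the $e_0$ coordinate of $A\alpha^{(t)}-KA\alpha^{(t)}_{[k]}$. By (2), $\zeta_k^t=\zeta_k^{t-1}-\omega_k^t+\frac1K\sum_j\omega_j^t$. Since $\zeta_k^0=0$, the induction hypothesis gives $|\zeta_k^{t-1}|\le2y(t-1)$.

For a candidate $\omega\in[-y,y]$, give each private column on machine $k$ the weight

$$a_i(\omega)=\Big(1-\frac1K\Big)\alpha_i^{(t-1)}-\frac\eta K\omega .$$

Then $|a_i(\omega)|\le\eta y\le1$, and the $e_i$ coordinate of the local model is $-\eta\omega$. Its $e_0$ coordinate equals $\omega$ exactly when the anchor sum equals

$$\varphi(\omega):=\frac{\omega-\zeta_k^{t-1}}K-\eta\sum_{\text{private }i\in\mathcal P_k}a_i(\omega).$$

In that case every private column has residual zero, so its optimality condition holds. The function $\varphi$ is continuous and increasing, and

$$|\varphi(\omega)|\le\frac{2Ty+\eta^2ny}K\le\frac{3Ty}K=\xi\le N_k .$$

The optimality conditions for the anchors allow any sum in $[-N_k,\delta_k]$ if $\omega=y$, and any sum in $[\delta_k,N_k]$ if $\omega=-y$. They force the sum $\delta_k$ if $|\omega|<y$. We can therefore choose $\omega$ as follows.

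- If $\delta_k\ge\varphi(y)$, take $\omega=y$.
- If $\delta_k\le\varphi(-y)$, take $\omega=-y$.
- Otherwise, take the solution of $\varphi(\omega)=\delta_k$ in $(-y,y)$.

In each case we obtain a minimizer with anchor sum $\varphi(\omega)$, and properties 1–3 follow.

**Step 4: the errors.** On $E$, property 1 gives $|S_k(\hat\alpha)|\le\xi$. By (6), each split pair contributes at least $2y\xi$ to $\epsilon(\hat\alpha)$. By (7),

$$\mathbb E\,\epsilon(\hat\alpha)=\Omega(Ky\xi)=\Omega(nK/T).$$

Now let $T\ge2K$, and let $(k,k')$ be split. For $t>T/2$ we have $1-(1-1/K)^t\ge1/2$. Properties 2 and 3 then give $\hat\alpha_i\le-\eta y/2$ for private $i\in\mathcal P_k$, and $\hat\alpha_j\ge\eta y/2$ for private $j\in\mathcal P_{k'}$. With $w=A\hat\alpha$,

$$|x_i^\top w|+|x_j^\top w|\ge(x_j-x_i)^\top w=\hat\alpha_j-\hat\alpha_i\ge\eta y .$$

On $E$, each split pair of machines contains at least $n/(6K)$ disjoint pairs $(i,j)$ of this kind. By (6) and (7),

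$$\mathbb E\,[\mathcal O_B(w)-\mathcal O_B(0)]=\Omega(n\eta y)=\Omega\Big(n\sqrt{K/T}\,\min\{1,\sqrt{n/T}\}\Big).$$

Multiplying both bounds by $\Lambda/(2n)$ proves the theorem. ∎

**Proof of Remark 1.** Let all $n$ columns be anchors, with $n/K$ on each machine. Give half of the machines the label $y$ and the others the label $-y$, where $\xi=n/(2K)$ and $y=K\xi/(3T)$. Step 3 applies, and $|\delta_k|=2\xi$ for every $k$. By (6), $\epsilon(\hat\alpha)\ge Ky\xi=n^2/(12T)$. Rescaling gives $L^2/(24\tau T)$. ∎

### C.2 Proof of Theorem 10

In $\mathbb R^J$, let $f(v)=\frac12\|v-e_1\|^2$ and $g=0$. For $j=1,\dots,J$, take $r$ copies of the *link* $(e_j-e_{j+1})/\sqrt2$, where $e_{J+1}:=0$. The constant vector $\alpha_i^\star=\sqrt2/r$ has $A\alpha^\star=e_1$. Thus the optimal value is $0$, $\epsilon_0=1/2$ and $R^2=(2J-1)/r$.

If no copy of link $J$ is active, then $A\alpha$ is orthogonal to the all-ones vector, and so $\epsilon(\alpha)\ge1/(2J)$. If $v$ lies in the span of links $1,\dots,j$, then $\nabla f(v)$ is supported on coordinates $1,\dots,j+1$. Such a gradient cannot activate any link beyond $j+1$.

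(a) Take $J=T+1$ and $r=n/J$. A batch method reaches at most one new link per round, so link $J$ is inactive after $T$ rounds. By Theorem 3, one exact round of Algorithm 1 has expected error at most $(K-1)R^2/2\le KJ^2/n$.

(b) Take $r=\lfloor K/2\rfloor$ and $J=\lceil4T\ln(6K)\rceil$. Then $KR^2\ge2$, so $C_{n/K}=1+(K-\frac12)R^2\le2KR^2$.

A round can advance the largest active index from $j$ to $j'$ only if one machine holds a copy of each of the links $j+1,\dots,j'$. Reaching link $J$ therefore requires a division of $1,\dots,J$ into $T$ consecutive, possibly empty intervals, each held by one machine. The number of ways to choose the intervals and machines is at most

$$K^T\binom{J+T}T\le(3K)^T(3/2)^J .$$

A given machine holds a given link with probability at most $r/K\le1/2$, independently across links. Link $J$ is therefore reached with probability at most $(3K)^T(3/4)^J\le1/2$. The expected error is at least

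$$\frac1{4J}\ge\frac{rR^2}{8J^2}=\Omega\Big(\frac{KR^2}{(T\log K)^2}\Big).\qquad∎$$
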